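# How many rules survive a knowledge base update?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theory update in the sense of Sakama and Inoue adds a program $Q$ to a program $P$ and restores consistency by deleting a minimal set of old rules. This paper determines how large a part of $P$ the best such update is guaranteed to keep. We consider finite propositional extended disjunctive programs, and assume that $Q$ is consistent and that each old rule is consistent both alone and together with $Q$. The optimal guarantee is $1/2$ for inconsistency removal, $1/3$ for inserting a non-disjunctive rule, and $1/4$ for inserting an arbitrary rule. If $Q$ is non-disjunctive and has $q\ge 2$ rules, not counting integrity constraints without a positive body, the optimal guarantee is exactly $1/\bigl(2\binom{q}{\lfloor q/2\rfloor}\bigr)$. For two new rules, one of them disjunctive, there is no positive guarantee. For fixed $q$, a consistent subprogram meeting each positive bound is found in polynomial time. Exceeding the bound by any constant is NP-hard, even when nothing needs to be deleted.

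## 1 Introduction

### 1.1 Minimal change in theory updates

Sakama and Inoue (2003) define the update of a logic program $P$ by a program $Q$ as a maximal consistent program lying between $Q$ and $P\cup Q$. The definition covers the insertion of a rule, the deletion of a rule, and the removal of inconsistency from a program. They characterize these operations by abduction and study their complexity.

Maximality expresses the wish to preserve old knowledge, but it does not say how much is preserved. Under the answer set semantics the loss can be large. Take the program
$$
\begin{array}{ll}
P: & u_0\leftarrow not\,u_1,\ not\,e,\qquad u_1\leftarrow not\,u_2,\ not\,e,\qquad u_2\leftarrow not\,u_0,\ not\,e,\\
& e\leftarrow not\,h,\ not\,x_0,\qquad e\leftarrow not\,h,\ not\,x_1,
\end{array}
$$
which has the answer set $\{e\}$, and insert
$$R:\quad h\leftarrow not\,u_0,\ not\,u_1,\ not\,u_2 .$$
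Each old rule is consistent with $R$. Nevertheless, every result of the insertion loses three of the five old rules. This raises the question studied here: *what fraction of a program can always be saved in an update?*

### 1.2 Compatible rules

Two qualifications are needed. First, the new information may contradict old rules one by one. Inserting the fact $a\leftarrow$ into $\{\leftarrow a, not\,x_i\mid 1\le i\le n\}$ destroys everything. We therefore count only *compatible* rules, which are consistent alone and consistent together with $Q$. Any loss among these is caused by interaction between old rules.

Second, maximal consistent subprograms can differ greatly in size. The union of the above fact and constraints has one with $n$ rules and another with a single rule. Our guarantees concern the best result of an update.

For clauses in classical logic, such a guarantee is easy to obtain. Let $Q$ be a satisfiable set of $q$ clauses, and choose at most $q$ literals of one of its models which together satisfy $Q$. Extend them to total assignments in two opposite ways. An old clause falsified by both assignments consists of complements of the chosen literals. If it is satisfiable with $Q$, one of these complements holds in some model of $Q$. Thus $q+2$ models of $Q$ satisfy all compatible clauses between them, and at least the fraction $1/(q+2)$ survives.

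This argument is not available for logic programs, where a literal can be made true only if a rule supports it.

### 1.3 The purpose of this paper

We determine the optimal guarantees for logic programs. Call a constraint $\leftarrow not\,L_1,\ldots,not\,L_n$ a *goal*, and put
$$
M(1)=3,\qquad M(q)=2\binom{q}{\lfloor q/2\rfloor}\quad(q\ne1).
$$
The values for $q=0,1,2,\ldots$ are $2,3,4,6,12,20,40,\ldots$.

The main result concerns a consistent non-disjunctive program $Q$ with $q$ rules other than goals. Some update of $P$ by $Q$ keeps the fraction $1/M(q)$ of the compatible rules, and this constant is optimal for every $q$. Here $P$ is any finite propositional extended disjunctive program, and its rules may carry weights. The guarantee does not depend on the size of $P$. Unlike the classical one, it decreases exponentially with the amount of new information, and this remains so if goals are counted.

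We also settle the cases in which $Q$ contains disjunction, and show that the constants are thresholds for efficient computation.

The closest earlier result is a lemma on digraphs by Harutyunyan et al. (2018). Read as a statement about programs, it gives the constant $1/2$ when $Q$ is empty and $P$ is a normal program without positive bodies. We build on its averaging argument.

Section 2 fixes the definitions. Section 3 shows how to combine answer sets that belong to different old rules. Sections 4 and 5 treat non-disjunctive and disjunctive new information. Section 6 is about computation, Section 7 reviews earlier work, and Section 8 lists remaining questions.

## 2 Preliminaries

### 2.1 Extended disjunctive programs

A *literal* is an atom or its explicit negation, and $\neg\neg L$ means $L$. A *program* is a finite set of propositional rules
$$
r:\quad L_1;\cdots;L_l\leftarrow L_{l+1},\ldots,L_m,\ not\,L_{m+1},\ldots,not\,L_n .
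$$
We write $H(r)$, $B^+(r)$ and $B^-(r)$ for these three sets of literals, and put
$$K(r)=H(r)\cup B^-(r).$$
For a set $X$ of literals, $not\,X$ abbreviates the list of all $not\,L$ with $L\in X$. A rule is *non-disjunctive* if $|H(r)|\le1$, and is a *goal* if $H(r)=B^+(r)=\emptyset$. A program is *normal* if it is non-disjunctive and has no explicit negation.

A set $S$ of literals *satisfies* $r$ if $B^+(r)\not\subseteq S$ or $K(r)\cap S\ne\emptyset$. The set of rules of $P$ satisfied by $S$ is denoted by $P[S]$. The reduct $P^S$ consists of the rules $H(r)\leftarrow B^+(r)$ such that $r\in P$ and $B^-(r)\cap S=\emptyset$.

A set of literals is *consistent* if it has no complementary pair. Throughout, an *answer set* of $P$ is a consistent set $S$ which is minimal among the sets satisfying $P^S$ (Gelfond and Lifschitz 1991). A program is *consistent* if it has an answer set.

A rule $r$ *supports* $L$ in $S$ if $B^+(r)\subseteq S$, $B^-(r)\cap S=\emptyset$ and $H(r)\cap S=\{L\}$. We use three standard facts.

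**Proposition 2.1 (answer sets and support).**

1. If $S$ is an answer set of $P$ and satisfies $P'$, then $S$ is an answer set of $P\cup P'$.
2. Every literal in an answer set $S$ of $P$ is supported in $S$ by a rule of $P$.
3. Let $S=\{L_1,\ldots,L_n\}$ be consistent and satisfy $P$. Suppose that each $L_i$ is supported in $S$ by a rule $r_i\in P$ with $B^+(r_i)\subseteq\{L_1,\ldots,L_{i-1}\}$. Then $S$ is an answer set of $P$.

*Proof.* For 1, $S$ satisfies $(P\cup P')^S$ and no proper subset satisfies $P^S$. For 2, if $L$ is unsupported then $S\setminus\{L\}$ satisfies $P^S$. For 3, a subset of $S$ satisfying $P^S$ contains every $L_i$, by induction on $i$. ∎

It follows that a single rule $r$ is consistent iff $B^+(r)\ne\emptyset$ or $H(r)\setminus B^-(r)\ne\emptyset$.

### 2.2 Theory updates

**Definition 2.1 (theory updates; Sakama and Inoue 2003).** A *solution* of $(P,Q)$ is a program that is maximal among the consistent programs $P'$ with $Q\subseteq P'\subseteq P\cup Q$.

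Inserting a rule $R$ is the problem $(P,\{R\})$. Inconsistency removal is $(P,\emptyset)$, and deleting $R$ is $(P\setminus\{R\},\emptyset)$.

Each $r\in P$ has a positive weight $w(r)$, and $w(X)$ is the total weight of a set $X$ of rules. A solution $P'$ *keeps* the weight $w(P\cap P')$. All weights are $1$ in our examples and hardness results.

**Definition 2.2 (compatibility).** A rule $r$ is *compatible* with $Q$ if $\{r\}$ and $Q\cup\{r\}$ are consistent. The pair $(P,Q)$ is *compatible* if $P\neq\emptyset$, $Q$ is consistent, and every rule of $P$ is compatible with $Q$. Its *survival ratio* is the largest weight kept by a solution, divided by $w(P)$.

Call $S$ *feasible* for $(P,Q)$ if it is an answer set of $Q\cup P_0$ for some $P_0\subseteq P$.

**Proposition 2.2 (solutions vs. feasible sets).** If $S$ is feasible, then $S$ is an answer set of $Q\cup P[S]$, and this program is contained in a solution. Conversely, every solution is contained in $Q\cup P[S]$ for some feasible $S$.

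*Proof.* The first claim follows from Proposition 2.1(1) and finiteness. For the second, take an answer set of the solution. ∎

So the survival ratio is the maximum of $w(P[S])/w(P)$ over feasible sets $S$. A set that is feasible for a part of $P$ is feasible for $P$. Hence, when $P$ has incompatible rules, our guarantees still apply to its compatible part.

## 3 Preserving rules through chains

Every old rule $r$ comes with an answer set of $Q\cup\{r\}$. We classify these answer sets by the rules of $Q$ that they apply. When the sets of applied rules are nested, half of the corresponding old rules can be kept together.

### 3.1 Two combinatorial lemmas

The first lemma extends Lemma 2.2 of Harutyunyan et al. (2018). The additions are complementary labels, and elements that ask for a label to be avoided.

**Lemma 3.1 (selecting half of the weight).** Let $C$ and $V$ be disjoint finite sets in which each element $x$ has a positive weight $w(x)$ and a literal $\ell(x)$ as its label. Let $\rhd$ be a relation on $C$ such that $\ell(s)=\ell(r)$ implies $s\rhd r$. Say that $I\subseteq C$ *wins* $r\in C$ if $s\rhd r$ for some $s\in I$, and *wins* $v\in V$ if $\ell(s)\neq\ell(v)$ for all $s\in I$. Then there is a set $I\subseteq C$ such that

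1. for distinct $s,r\in I$, neither $s\rhd r$ nor $\ell(s)=\neg\ell(r)$;
2. the elements won by $I$ have weight at least $w(C\cup V)/2$.

*Proof.* We use induction on $|C|+|V|$. If $C=\emptyset$, take $I=\emptyset$.

Suppose that $\ell(r)=\ell(v)$ for some $r\in C$ and $v\in V$. Subtract $\delta=\min\{w(r),w(v)\}$ from both weights, discard elements of weight zero, and obtain $I$ by induction. Any subset of $C$ wins $r$ or $v$. Restoring the weights thus adds $2\delta$ to the total and at least $\delta$ to the weight won.

If there is no such pair, every $I$ wins all of $V$, so we may assume $V=\emptyset$. For $s\in C$ put
$$
\begin{aligned}
\mathit{Win}(s)&=\{r\mid s\rhd r\},\\
\mathit{Lose}(s)&=\{r\mid r\rhd s,\ \ell(r)\ne\ell(s)\}\cup\{r\mid \ell(r)=\neg\ell(s)\}.
\end{aligned}
$$
Let $W(L)$ be the weight of the elements labeled $L$. Let $\sigma$ be the sum of $w(s)w(r)$ over the ordered pairs with $s\rhd r$ and $\ell(s)\ne\ell(r)$. Then
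$$
\sum_s w(s)\,w(\mathit{Win}(s))=\sigma+\sum_L W(L)^2\ \ge\ \sigma+\sum_L W(L)W(\neg L)\ \ge\ \sum_s w(s)\,w(\mathit{Lose}(s)).
$$
Hence $w(\mathit{Win}(s))\ge w(\mathit{Lose}(s))$ for some $s$. Remove $\mathit{Win}(s)\cup\mathit{Lose}(s)$, which contains $s$. Apply the induction hypothesis to the rest and add $s$ to the resulting set. Condition 1 holds because every element in conflict with $s$ was removed. Condition 2 holds because $s$ wins at least half of the removed weight. ∎

A *chain* is a family of sets totally ordered by inclusion. The subsets of a $k$-element set can be partitioned into $\binom{k}{\lfloor k/2\rfloor}$ chains (de Bruijn et al. 1951).

**Lemma 3.2 (a double cover by chains).** For a $k$-element set $X$ there is a list of $M(k)$ chains of subsets of $X$ such that

1. every subset of $X$ occurs in two chains of the list;
2. there are pairwise distinct positions $j(x)$, $x\in X$, such that every member of the $j(x)$-th chain contains $x$.

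*Proof.* For $k=0$, list $\{\emptyset\}$ twice. For $k=1$, list $\{\emptyset\}$, $\{\emptyset,X\}$ and $\{X\}$.

For $k\ge2$, take a partition into $\binom{k}{\lfloor k/2\rfloor}$ chains. The chain containing $\emptyset$ contains at most one singleton. So there is $x_0\in X$ such that $\{x\}$ is the least member of its chain for each $x\ne x_0$. Assign that chain to $x$. Now append a second partition, obtained by exchanging $x_0$ with another element. In it, $\{x_0\}$ is the least member of its chain, which we assign to $x_0$. ∎

### 3.2 Combining answer sets

**Definition 3.1 (frames).** A *frame* of $Q$ is a pair $(A,E)$ of disjoint finite sets of literals such that every $R\in Q$ satisfies one of the conditions

- (a) $B^+(R)\cap E\ne\emptyset$;
- (b) $B^+(R)\cup H(R)\subseteq A$ and $|H(R)|\le1$.

We denote by $Q_0$ the set of rules of type (b) with a non-empty head, and require that $A$ be the set of their heads.

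For the rest of this section, fix a compatible pair $(P,Q)$ and a frame $(A,E)$. For each $r\in P$, fix an answer set $S_r$ of $Q\cup\{r\}$ and put
$$
Z_r=S_r\cap A,\qquad G_r=\{R\in Q_0\mid B^+(R)\subseteq S_r,\ B^-(R)\cap S_r=\emptyset\}.
$$
We call $G_r$ the *pattern* of $r$. The rule $r$ is *direct* if $K(r)\cap S_r$ contains a literal of $A\cup E$.

**Lemma 3.3 (rules that are not direct).** Suppose that $r$ is not direct. Then $Z_r$ is the least set closed under the rules $H(R)\leftarrow B^+(R)$ with $R\in G_r$. Moreover, $r$ is of one of two kinds.

1. *Passive:* $S_r=Z_r$ and $B^+(r)\not\subseteq Z_r$.
2. *Active:* $S_r=Z_r\cup\{u_r\}$ for a literal $u_r\notin A\cup E$ that is supported in $S_r$ by $r$, and $B^+(r)\subseteq Z_r$.

*Proof.* Let $Z$ be the least closed set. As $S_r$ satisfies $Q$, we have $Z\subseteq S_r\cap A$.

We first note that any $T\subseteq S_r$ with $T\cap A=Z$ and $T\cap E=\emptyset$ satisfies $Q^{S_r}$. Indeed, let $R\in Q$ have $B^-(R)\cap S_r=\emptyset$ and $B^+(R)\subseteq T$. Then $R$ is of type (b), so $B^+(R)\subseteq Z$. Its head is non-empty because $S_r$ satisfies it. Thus $R\in G_r$, and its head lies in $Z$.

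If $Z=S_r$, then $K(r)\cap S_r=\emptyset$ because $r$ is not direct. Since $S_r$ satisfies $r$, case 1 holds.

If $Z\ne S_r$, then $Z$ violates $\{r\}^{S_r}$ by the minimality of $S_r$. That is, $B^-(r)\cap S_r=\emptyset$, $B^+(r)\subseteq Z$ and $H(r)\cap Z=\emptyset$. Choose $u_r\in H(r)\cap S_r$. It lies outside $A\cup E$ because $r$ is not direct. The set $Z\cup\{u_r\}$ satisfies $(Q\cup\{r\})^{S_r}$ and hence equals $S_r$. This gives case 2.

In both cases $Z=Z_r$. ∎

In particular, $G_s\subseteq G_r$ implies $Z_s\subseteq Z_r$ when $s$ and $r$ are not direct.

**Lemma 3.4 (keeping half of a chain).** Let $D\subseteq P$ be a non-empty set of rules that are not direct and whose patterns form a chain. Then there is a feasible set $S$ such that $w(D[S])\ge w(D)/2$, and $S\cap A=Z_t$ for some $t\in D$.

*Proof.* Let $N$ be the set of passive rules in $D$. Apply Lemma 3.1 to the following data.

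- $V$ consists of the rules $r\in N$ with $B^+(r)\not\subseteq A$. The label of $r$ is any literal of $B^+(r)\setminus A$.
- $C$ consists of the active rules $r\in D$ such that $B^+(r)\subseteq Z_p$ for all $p\in N$. The label of $r$ is $u_r$.
- $s\rhd r$ holds iff $u_s\in K(r)$ or $B^+(r)\not\subseteq Z_s$.

Since $u_r\in K(r)$, equal labels imply $\rhd$. Let $I$ be the resulting set.

The set $N\cup I$ is non-empty: if $N=\emptyset$, then $C=D$ and $V=\emptyset$, so the empty set wins nothing. Choose $t\in N\cup I$ with the least pattern, and put
$$S=Z_t\cup\{u_s\mid s\in I\}.$$
Then $Z_t\subseteq Z_s$ for all $s\in N\cup I$, and
$$
S\cap A=Z_t,\qquad S\cap E=\emptyset,\qquad S_t\subseteq S\subseteq\bigcup_{s\in N\cup I}S_s. \tag{1}
$$

*The set $S$ is consistent.* The set $Z_t$ is consistent, and so is $Z_t\cup\{u_s\}\subseteq S_s$ for each $s\in I$. No two labels in $I$ are complementary.

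*The set $S$ satisfies $Q$.* Let $R\in Q$ and $B^+(R)\subseteq S$. By (1), $R$ is of type (b) and $B^+(R)\subseteq Z_t\subseteq S_t$. So $K(R)$ meets $S_t$, and hence $S$.

*The set $S$ is feasible.* Each $R\in G_t$ belongs to $G_s$ for all $s\in N\cup I$, so $B^-(R)\cap S=\emptyset$ by (1). By Lemma 3.3, the literals of $Z_t$ can therefore be listed as in Proposition 2.1(3), with supporting rules from $G_t$.

Next let $s\in I$. We have $B^+(s)\subseteq Z_t$. This follows from Lemma 3.3 if $t=s$, from the definition of $C$ if $t\in N$, and from the failure of $t\rhd s$ otherwise. Also $K(s)\cap Z_t\subseteq K(s)\cap Z_s=\emptyset$, and $u_{s'}\notin K(s)$ for every other $s'\in I$. As $u_s\in H(s)\setminus B^-(s)$, the rule $s$ supports $u_s$ in $S$. By Proposition 2.1(3), $S$ is an answer set of $Q\cup I$.

*The set $S$ satisfies half of $D$.* Observe that $S$ satisfies every rule $r$ with
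$$B^+(r)\subseteq A\quad\text{and}\quad B^+(r)\not\subseteq Z_s\ \text{ for some } s\in N\cup I. \tag{2}$$
Every rule of $D\setminus(C\cup V)$ has property (2), with $s=r$ in the passive case. A rule $r\in C$ won by $I$ either has property (2) or has $u_s\in K(r)$ for some $s\in I$. A rule $r\in V$ won by $I$ has $\ell(r)\in B^+(r)\setminus S$. So $S$ satisfies all of $D\setminus(C\cup V)$ and at least half of the weight of $C\cup V$. ∎

It remains to account for the direct rules. Those involving a literal of $A$ are handled by the reserved chains of Lemma 3.2, at no further cost.

**Theorem 3.5 (survival through frames).** Let $(P,Q)$ be compatible and let $(A,E)$ be a frame of $Q$. Then the survival ratio is at least $1/(M(|Q_0|)+|E|)$.

*Proof.* Call a literal *attainable* if it belongs to $S_r$ for some $r\in P$. Apply Lemma 3.2 to $X=Q_0$. Let $D_j$ be the set of rules that are not direct and have their pattern in the $j$-th chain. Choose a feasible set $T_j$ for each position $j$ as follows.

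- If $D_j\ne\emptyset$, take the set given by Lemma 3.4.
- If $D_j=\emptyset$ and $j=j(R)$ for a rule $R$ with an attainable head, take some $S_r$ containing that head.
- Otherwise take any $S_r$.

For each attainable $e\in E$, append some $S_r$ containing $e$. The list has at most $M(|Q_0|)+|E|$ entries.

Every attainable literal of $A\cup E$ occurs in some entry. This is clear by construction, except for the head of a rule $R\in Q_0$ with $D_{j(R)}\ne\emptyset$. In that case $T_{j(R)}\cap A=Z_t$ for some $t\in D_{j(R)}$. We have $R\in G_t$, so the head of $R$ lies in $Z_t$.

Consequently every direct rule is satisfied by some entry. Every other rule belongs to two of the sets $D_j$. Summing over the entries $T$, we obtain
$$
\sum_T w(P[T])\ \ge\ w(\{r\mid r\text{ is direct}\})+\sum_j \frac{w(D_j)}2\ =\ w(P).
$$
The best entry gives the result by Proposition 2.2. ∎

**Example 3.1.** In the example of Section 1.1, $(\{h\},\emptyset)$ is a frame. The two rules for $e$ are direct. The three rules for the atoms $u_j$ are active and have the empty pattern. Each of the first two chains yields a set $\{u_j\}$. The reserved chain contains no pattern and yields $\{h\}$. Each of these sets satisfies two old rules.

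## 4 Updates with non-disjunctive programs

### 4.1 The guarantee

**Theorem 4.1 (survival in theory updates).** Let $(P,Q)$ be compatible, where $Q$ is non-disjunctive and has at most $q$ rules other than goals. Then the survival ratio is at least $1/M(q)$.

*Proof.* Let $A$ be the least set such that $R\in Q$ and $B^+(R)\subseteq A$ imply $H(R)\subseteq A$. For each $R\in Q$ with $B^+(R)\not\subseteq A$, put one literal of $B^+(R)\setminus A$ into $E$. Then $(A,E)$ is a frame.

The rules contributing to $E$ are not goals and are not in $Q_0$, so $|Q_0|+|E|\le q$. As $M$ is integer-valued and strictly increasing, $M(|Q_0|)+|E|\le M(q)$. Theorem 3.5 applies. ∎

**Corollary 4.2 (removal, deletion and insertion).**

1. Some inconsistency removal of $P$ keeps at least half of the weight of the individually consistent rules.
2. Some deletion of $R$ from $P$ keeps at least half of the weight of the individually consistent rules of $P\setminus\{R\}$.
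3. Some insertion of a consistent non-disjunctive rule $R$ keeps at least a third of the weight of the rules compatible with $\{R\}$.

The theorem also applies to two other operations of Sakama and Inoue, provided that all variable rules are already in the knowledge base, so that only deletions are possible. Integrity maintenance is then the update of the variable part by the invariable part. View deletion of $G$ is the same update with $\leftarrow G$ added to the invariable part.

### 4.2 Optimality

The worst cases are built from regular tournaments. Let $d\ge1$, let $U=\{u_0,\ldots,u_{2d}\}$ be a set of atoms, and let $Y$ be a set of literals disjoint from $U$. With indices modulo $2d+1$, define
$$
T(U,Y)=\{\,u_j\leftarrow not\,u_{j+1},\ldots,not\,u_{j+d},\ not\,Y\mid 0\le j\le 2d\,\}.
$$

**Lemma 4.3 (tournament programs).** Suppose that the rules of $T(U,Y)$ are the only rules of $P\cup Q$ whose heads meet $U$, and let $S$ be feasible. If $S$ meets $U$, then $|S\cap U|=1$, $S\cap Y=\emptyset$, and $S$ satisfies exactly $d+1$ rules of $T(U,Y)$. If $S$ avoids $U\cup Y$, it satisfies none of them.

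*Proof.* Of any two atoms in $U$, one occurs in the body of the rule for the other. The first two assertions thus follow from Proposition 2.1(2). The counts hold because each atom of $U$ belongs to $K(r)$ for exactly $d+1$ of these rules $r$. ∎

**Theorem 4.4 (optimality of $M(q)$).** For every $q\ge0$ and $\varepsilon>0$ there is a compatible pair $(P,Q)$ of normal programs without positive bodies such that $Q$ has $q$ rules other than goals and the survival ratio is less than $1/M(q)+\varepsilon$. If $q\ge1$, then $P$ can be chosen consistent.

*Proof.* In each case we let $d$ tend to infinity.

*Case $q=0$.* Take $P=T(U,\{e\})$ and $Q=\emptyset$. No feasible set contains $e$, so the ratio is $(d+1)/(2d+1)$.

*Case $q=1$.* Take
$$
P=T(U,\{e\})\cup\{\,e\leftarrow not\,h,\ not\,x_i\mid 0\le i\le d\,\},\qquad Q=\{\,h\leftarrow not\,U\,\}.
$$
Then $P$ has the answer set $\{e\}$. Together with $Q$, the rule for $u_j$ has the answer set $\{u_j\}$, and a rule for $e$ has the answer set $\{h\}$. So the pair is compatible.

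A feasible set contains $h$ or some $u_j$. By Proposition 2.1(2) it is $\{h\}$ or $\{u_j\}$. Each of these satisfies $d+1$ old rules, and the ratio is $(d+1)/(3d+2)$.

*Case $q\ge2$.* Put $k=\lfloor q/2\rfloor$, and let $\mathcal X$ be the family of $k$-element subsets of $\{1,\ldots,q\}$. Take disjoint sets $U_X$ of $2d+1$ atoms for $X\in\mathcal X$. Define
$$
\begin{array}{lll}
Q: & h_i\leftarrow not\ \bigcup\{U_X\mid X\in\mathcal X,\ i\notin X\} & (1\le i\le q),\\
& \leftarrow not\,\{h_i\mid i\in J\} & (J\subseteq\{1,\ldots,q\},\ |J|=q-k+1),\\[3pt]
P: & T(U_X,\{e\}) & (X\in\mathcal X),\\
& e\leftarrow not\,h_1,\ldots,not\,h_q .
\end{array}
$$
The goals say that at least $k$ of the atoms $h_i$ are true. The program $P$ has the answer set $\{e\}$. The program $Q$ has the answer set $\{h_1,\ldots,h_q\}$, which satisfies the rule for $e$. For $u\in U_X$, the rule for $u$ together with $Q$ has the answer set $\{u\}\cup\{h_i\mid i\in X\}$. So the pair is compatible.

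Let $S$ be feasible. It contains at least $k\ge 1$ atoms $h_i$, so $e\notin S$. If $S$ meets $U_X$, then no $h_i$ with $i\notin X$ is supported, and hence $X=\{i\mid h_i\in S\}$. Thus $S$ meets at most one of the sets $U_X$. By Lemma 4.3 the ratio is at most
$$\frac{d+2}{\binom qk(2d+1)+1},$$
which tends to $1/M(q)$. ∎

The program for $q=0$ results from deleting $e\leftarrow$ from the consistent program $T(U,\{e\})\cup\{e\leftarrow\}$. Hence all three constants in Corollary 4.2 are optimal.

The last construction uses many goals. The exponential loss does not depend on this.

**Proposition 4.5 (exponential loss with few goals).** For every $m\ge1$ there is a compatible pair of consistent normal programs with $|Q|=3m$ and survival ratio less than $2^{-m}$.

*Proof.* In the last construction put $q=2m$. Use only the goals $\leftarrow not\,h_{2i-1},\,not\,h_{2i}$ for $1\le i\le m$. Let $\mathcal X$ consist of the $2^m$ sets having exactly one element in each pair $\{2i-1,2i\}$. Consistency and compatibility hold as before.

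A feasible set $S$ that meets $U_X$ has $\{i\mid h_i\in S\}\subseteq X$, and the goals force equality. So the ratio is at most $(d+2)/(2^m(2d+1)+1)<2^{-m}$. ∎

### 4.3 Inconsistency removal in locally consistent programs

In classical logic, consistency of small parts improves the guarantee. If any two clauses are jointly satisfiable, the fraction $(\sqrt5-1)/2$ can be kept (Lieberherr and Specker 1981). If any $k$ clauses are, the optimal fraction tends to $3/4$ as $k$ grows (Trevisan 2004). For disjunctive programs there is no improvement.

**Theorem 4.6 (local consistency does not help).** For every $k\ge1$ and $\varepsilon>0$ there is a disjunctive program $P$ without explicit negation such that every subprogram with at most $k$ rules is consistent, while every consistent subprogram has fewer than $(1/2+\varepsilon)|P|$ rules.

*Proof.* Take an atom $u_{j,X}$ for each residue $j$ modulo $2d+1$ and each set $X$ of at most $k$ residues. Let $P$ consist of the $2d+1$ rules $r_j$ with $B^+(r_j)=\emptyset$ and
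$$
\begin{aligned}
H(r_j)&=\{u_{j,X}\mid |X|\le k\},\\
B^-(r_j)&=\{u_{i,X}\mid i\ne j,\ \text{and } i\in\{j+1,\ldots,j+d\}\text{ or } j\in X\}.
\end{aligned}
$$
If $j\in X$ and $|X|\le k$, then $\{u_{j,X}\}$ is an answer set of $\{r_i\mid i\in X\}$.

Two atoms with the same first index cannot both be supported, since they occur in the head of only one rule. Two atoms with different first indices cannot both be supported, as in Lemma 4.3. So a feasible set has at most one atom, and it satisfies at most $d+1+k$ rules. Take $d$ large. ∎

## 5 Updates with disjunctive rules

### 5.1 Updates with a rule

For the insertion of one rule, neither disjunction nor explicit negation alone lowers the constant $1/3$. Their combination does.

**Theorem 5.1 (inserting an arbitrary rule).** Let $(P,\{R\})$ be compatible. Then the survival ratio is at least $1/4$. If $P\cup\{R\}$ has no explicit negation, it is at least $1/3$.

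*Proof.* If $B^+(R)$ contains a literal $e$, then $(\emptyset,\{e\})$ is a frame and Theorem 3.5 gives $1/3$.

Suppose that $B^+(R)=\emptyset$. Choose $h\in H(R)\setminus B^-(R)$ and shift the other head literals to the body (cf. Ben-Eliyahu and Dechter 1994):
$$R':\quad h\leftarrow not\,(K(R)\setminus\{h\}).$$
For any program $P_0$, an answer set $S$ of $P_0\cup\{R'\}$ is an answer set of $P_0\cup\{R\}$. Indeed, if $S$ meets $K(R)\setminus\{h\}$, then $S$ is an answer set of $P_0$ and satisfies $R$. Otherwise the reducts of $R$ and $R'$ are satisfied by the same subsets of $S$.

Let $P_1$ be the set of rules $r\in P$ such that $\{R',r\}$ is consistent, and let $P_2=P\setminus P_1$. By Theorem 4.1, some feasible set satisfies weight at least $w(P_1)/3$. So we may assume $P_2\ne\emptyset$.

There is then a literal $h'\in H(R)\setminus B^-(R)$ other than $h$. Otherwise $B^-(R')=B^-(R)$, and for every $S$ the two reducts would be satisfied by the same subsets of $S$. The programs $\{R,r\}$ and $\{R',r\}$ would then have the same answer sets, contrary to $P_2\neq\emptyset$. Note that $\{h'\}$ is an answer set of $\{R\}$.

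Let $r\in P_2$. The answer set $\{h\}$ of $\{R'\}$ violates $r$, so $B^+(r)\subseteq\{h\}$ and $h\notin K(r)$. Suppose that $B^+(r)=\emptyset$. As $\{r\}$ is consistent, there is a literal $u\in H(r)\setminus B^-(r)$. If $u\in K(R)$, then $\{u\}$ is an answer set of $\{R',r\}$. If $u\notin K(R)$ and $u\ne\neg h$, then $\{h,u\}$ is one. Neither is possible. Thus every $r\in P_2$ has one of two forms:

- (i) $B^+(r)=\{h\}$;
- (ii) $B^+(r)=\emptyset$ and $\neg h\in H(r)\setminus B^-(r)$, where $\neg h\notin K(R)$.

We claim that one feasible set satisfies all of $P_2$. If $\{h'\}$ does not, it violates a rule $r$ of form (ii), so $h'\notin K(r)$. Then $\{h',\neg h\}$ is an answer set of $\{R,r\}$, and it satisfies every rule of either form. Therefore some solution keeps at least
$$\max\{w(P_1)/3,\ w(P_2)\}\ \ge\ w(P)/4 .$$

Without explicit negation only form (i) occurs, so every set avoiding $h$ satisfies $P_2$. If $P_1=\emptyset$, use $\{h'\}$. Otherwise, consider the three sets constructed in Theorem 3.5 for $(P_1,\{R'\})$ and the frame $(\{h\},\emptyset)$. If some rule has its pattern in the chain $\{\emptyset\}$ and is not direct, the set for this chain avoids $h$ by Lemmas 3.3 and 3.4. If not, that set was arbitrary and plays no role in the estimate, so we replace it by $\{h'\}$. The weights satisfied by the three sets now sum to at least $w(P_1)+w(P_2)$. ∎

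**Proposition 5.2 (optimality of $1/4$).** There are compatible pairs $(P,\{R\})$ without positive bodies, with $P$ consistent and non-disjunctive, whose survival ratios tend to $1/4$.

*Proof.* Let $R$ be $h_1;h_2\leftarrow not\,U$. Let $P$ consist of $T(U,\{\neg h_1,\neg h_2\})$ and the rules
$$
\neg h_1\leftarrow not\,h_2,\ not\,x_i,\qquad \neg h_2\leftarrow not\,h_1,\ not\,x_i\qquad(0\le i\le d).
$$
Then $P$ has the answer set $\{\neg h_1,\neg h_2\}$. Consistency with $R$ is witnessed by $\{u_j\}$, $\{h_2\}$ and $\{h_1\}$ for the three kinds of old rules.

A feasible set $S$ contains $h_1$, $h_2$ or some $u_j$. Suppose that $h_1\in S$. Its support excludes $h_2$ and $U$, consistency excludes $\neg h_1$, and $\neg h_2$ has no support. So $S=\{h_1\}$, and the case of $h_2$ is symmetric. If $u_j\in S$, then $S=\{u_j\}$. Each of these sets satisfies $d+1$ of the $4d+3$ old rules. ∎

### 5.2 Updates with programs

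Adding one goal to a disjunctive rule removes every guarantee.

**Proposition 5.3 (no guarantee for two rules).** For every $n\ge1$ there is a compatible pair $(P,Q)$, with $P$ a consistent normal program and $|Q|=2$, whose survival ratio is $1/n$.

*Proof.* Let $P=\{b_i\leftarrow not\,a_i\mid 1\le i\le n\}$ and
$$
Q:\quad a_1;\cdots;a_n\leftarrow not\,b_1,\ldots,not\,b_n,\qquad\quad \leftarrow not\,a_1,\ldots,not\,a_n .
$$
The set $\{a_i\}$ is an answer set of $Q$ and satisfies the $i$-th old rule, so the pair is compatible. A feasible set contains some $a_i$. The support of $a_i$ excludes every other atom, so exactly one old rule is satisfied. ∎

## 6 Computational complexity

Weights are rational numbers in this section. We first observe that the guarantees can be met without deciding whether $P\cup Q$ is consistent.

**Theorem 6.1 (meeting the guarantees).** Under the hypotheses of Theorem 4.1 with $q$ fixed, or of Theorem 5.1, one can compute in polynomial time a subprogram $P_0\subseteq P$ of the guaranteed weight together with an answer set of $Q\cup P_0$.

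*Proof.* A rule supports at most one literal, and a goal supports none. So an answer set of $Q\cup\{r\}$ has at most $q+1$ literals, where $q=1$ in the case of Theorem 5.1. Exhaustive search finds the sets $S_r$, and the partition into $P_1$ and $P_2$, in polynomial time.

There are at most $M(q)$ chains. Each step in the proof of Lemma 3.1 takes polynomial time and discards an element. The remaining constructions are explicit. Output the best feasible set $S$ obtained, together with $P_0=P[S]$. ∎

The computed program need not be maximal. Every solution containing it meets the guarantee as well.

For hardness we use the following consequence of the PCP theorem (Feige et al. 1996; Arora and Safra 1998; Arora et al. 1998). Fix $\delta>0$. Given a graph whose vertex set is partitioned into $n$ cliques, it is NP-hard to distinguish the case in which there is an independent set of size $n$ from the case in which every independent set has size at most $\delta n$.

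**Theorem 6.2 (hardness beyond the guarantees).** Fix $q\ge0$ and $\varepsilon>0$, and put $\rho=1/M(q)$, with $\rho+\varepsilon<1$. For compatible pairs of normal programs in which $Q$ has $q$ rules other than goals, it is NP-hard to distinguish the following cases:

1. $P\cup Q$ is consistent;
2. the survival ratio is at most $\rho+\varepsilon$.

The same holds with $\rho=1/4$ for compatible pairs of arbitrary programs with $|Q|=1$. Except when $q=0$, one may also require $P$ to be consistent.

*Proof.* Fix a pair $(P_0,Q)$ from Theorem 4.4 or Proposition 5.2 with ratio at most $\rho+\varepsilon/3$. Let $S_Q$ be an answer set of $Q$.

Take a graph as above for $\delta=\varepsilon/3$, with vertex set $V$ and cliques $V_1,\ldots,V_n$. Put $N=\lceil3(|V|+1)/\varepsilon\rceil$. Using new atoms $y_v$, $z$ and $c_t$, let $P$ consist of
$$
\begin{array}{ll}
y_v\leftarrow not\,z,\ not\,\{y_{v'}\mid v'\text{ is adjacent to }v\} & (v\in V),\\
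z\leftarrow not\,\{y_v\mid v\in V\},\\
H(r)\leftarrow not\,B^-(r),\ not\,\{y_v\mid v\in V_i\},\ not\,c_t & (r\in P_0,\ 1\le i\le n,\ 1\le t\le N).
\end{array}
$$
Call the last rule the *copy* $r_{i,t}$. No rule has a positive body. By Proposition 2.1, a consistent set is therefore an answer set iff it satisfies the program in question and all its literals are supported.

An answer set of $Q\cup\{r\}$ is also one of $Q\cup\{r_{i,t}\}$. The other rules are consistent with $Q$, by the sets $S_Q\cup\{y_v\}$ and $S_Q\cup\{z\}$. Every rule is consistent alone, so $(P,Q)$ is compatible. If $P_0$ has an answer set, adding $z$ to it gives an answer set of $P$.

Suppose that $J$ is an independent set of size $n$. It meets every clique, so $S_Q\cup\{y_v\mid v\in J\}$ is an answer set of $P\cup Q$.

Suppose instead that all independent sets have size at most $\delta n$, and let $S$ be feasible. No $c_t$ is in $S$. The set $J=\{v\mid y_v\in S\}$ is independent, so it meets at most $\delta n$ cliques.

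Let $S_0$ be obtained from $S$ by removing the new atoms. Then $S_0$ satisfies $Q$, and each of its literals is supported in $S_0$ by a rule of $Q\cup P_0$. So $S_0$ is feasible for $(P_0,Q)$. If $J$ misses $V_i$, then $S$ satisfies $r_{i,t}$ iff $S_0$ satisfies $r$. Hence
$$
|P[S]|\ \le\ \Bigl(\delta+\rho+\frac\varepsilon3\Bigr)nN|P_0|+|V|+1\ \le\ (\rho+\varepsilon)|P| .\qquad ∎
$$

Table 1 collects the results. Unless P = NP, each positive entry is also the best constant approximation ratio achievable in polynomial time for the weight kept in the corresponding compatible pairs.

**Table 1.** Optimal guarantees for compatible pairs.

| New information | Fraction that survives |
|---|---|
| none (inconsistency removal, deletion of a rule) | $1/2$ |
| one non-disjunctive rule | $1/3$ |
| one rule, with no explicit negation in $P\cup Q$ | $1/3$ |
| one arbitrary rule | $1/4$ |
| $q\ge2$ non-disjunctive rules and any number of goals | $1\big/\bigl(2\binom{q}{\lfloor q/2\rfloor}\bigr)$ |
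| two arbitrary rules | $0$ |

## 7 Related work

### 7.1 Updates and corrections of logic programs

Updating by maximal consistent subsets goes back to Fagin et al. (1983). Sakama and Inoue (2003) develop it for extended disjunctive programs, and analyze the existence of solutions and the relevance and necessity of rules.

Later studies take the number of deleted rules into account. Oikarinen and Järvisalo (2009) introduce maximum satisfiability for answer set programs. Janota and Marques-Silva (2014) give algorithms for minimal corrections and compare them with corrections of least cardinality. Ulbricht et al. (2016) measure inconsistency by the modifications a program needs. Garcia et al. (2019) give a semantic characterization of revision by removing and adding rules, and our Proposition 2.2 is an elementary statement of this kind. Fichte et al. (2023) classify the complexity of finding inconsistent cores.

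These studies characterize or compute the change required by a given instance. We know of no earlier determination of its worst-case size, or of the corresponding approximation threshold.

### 7.2 Kernels and extremal problems

Stable models of programs without positive bodies correspond to kernels of digraphs (Dimopoulos and Torres 1996). Harutyunyan et al. (2018, Lemma 2.2) prove that a vertex-weighted loopless digraph has an independent set whose closed out-neighborhood carries half of the weight; see also Spiro (2024, Lemma 4.2). The averaging step of Lemma 3.1 comes from the former paper, which also uses regular tournaments as extremal examples.

That lemma places no condition on which vertices are dominated. An update must keep all of $Q$, and this requirement produces the constants other than $1/2$. It is handled here by the patterns and the double cover of Section 3.

Cholewiński and Truszczyński (1999) study the largest number of stable models of a program. They observe that Sperner's theorem bounds this number, and then prove a smaller bound. Our patterns come from different programs $Q\cup\{r\}$, and goals are not counted. In this setting the Sperner number is attained.

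### 7.3 Partial satisfaction in classical logic

Guarantees on the fraction of satisfiable clauses were studied by Johnson (1974), Lieberherr and Specker (1981), and Trevisan (2004). Corollary 4.2 shows that the basic constant $1/2$ carries over to answer sets. Beyond that, the two settings differ. Local consistency raises the classical guarantee, but not the guarantee for disjunctive programs (Theorem 4.6). Protecting $q$ clauses leaves at least the fraction $1/(q+2)$, whereas protecting $q$ normal rules may leave an exponentially small fraction (Proposition 4.5).

## 8 Conclusion

For finite propositional programs whose old rules are compatible with the new information, we determined the fraction that the best theory update is guaranteed to keep. It is $1/M(q)$ for $q$ non-disjunctive new rules together with goals, and $1/4$ for one arbitrary rule. Two arbitrary rules admit no positive guarantee. For fixed $q$ the positive constants are met in polynomial time, and they cannot be improved efficiently unless P = NP.

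Two questions remain. The first concerns non-disjunctive updates in which goals are counted like other rules. For $n$ new rules, the worst ratio is $2^{-\Theta(n)}$ by Theorem 4.1 and Proposition 4.5, but we have not determined the base of the exponential.

The second concerns normal programs in which any three rules are jointly consistent, since the construction in Theorem 4.6 uses disjunction. Given an oriented graph with $n$ vertices and no directed triangle, take for each vertex $v$ the rule
$$v\leftarrow not\,\{x\ne v\mid \text{there is no arc from } x \text{ to } v\}.$$
Every subprogram with at most three rules is consistent. Feasible sets have at most one element, and $\{x\}$ violates exactly the rules of the out-neighbors of $x$. A guarantee of $2/3$ for this class would therefore give a vertex of out-degree at most $n/3$, which is the triangle case of the conjecture of Caccetta and Häggkvist (1978).
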